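# Exact Allocation Laws for Expert Priors in Bayesian Optimization via Dynamic Mean Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert's belief $\pi$ about the location of an optimum can be passed to Bayesian optimization through the mean of the Gaussian process. Existing theory for this approach lets the mean decay until it is harmless. We determine where the evaluations go when the mean is the kernel smoothing of $\pi$ times a weight $A_n$. We take a fixed Matérn kernel on a cube, Gaussian noise and a prior of full support, and study the algorithm that maximizes the posterior mean.

Suppose the objective $f$ is drawn from the zero-mean Gaussian process. A bounded weight then gives linear regret with positive probability. A weight that increases to infinity with vanishing increments, however slowly, gives sublinear regret almost surely. In that case the evaluations away from the maximizer accumulate exactly as $A_n\,\pi(dx)/(\max f-f(x))$.

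For an arbitrary continuous objective, $A_n=n^\alpha$ with $1/2<\alpha<1$ gives sublinear regret. The weight $A_n=an$ drives the query distribution to the maximizers of $\int f\,dq-a\,\mathrm{KL}(\pi\|q)$, and faster growth drives it to $\pi$. Once $A_n$ outgrows every power of $\log n$, the same conclusions hold for Thompson sampling, Upper Confidence Bound with a polylogarithmic parameter, and Expected Improvement with a posterior-mean incumbent.

## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) and querying the maximizer of an acquisition function. Its users often have an opinion about where the optimum lies. The DynMeanBO paper (Anonymous) proposed placing that opinion in the GP mean, with an exponentially decaying weight. This is cheap and can be combined with any acquisition function.

The guarantees stated there say that the usual rates survive, because the expert's influence disappears. They do not describe the influence itself. How many evaluations does a region receive because the expert favors it? What does a mistaken opinion cost? How should the weight change over time?

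We give exact asymptotic answers after two changes to the construction: the prior is smoothed by the kernel, and its weight grows. The mean then acts as a regret budget. Under the assumptions of Theorem 2, a suboptimal region $U$ costs $(\pi(U)+o(1))A_n$ in regret, whatever the objective looks like on $U$.

Our contributions all assume fixed hyperparameters, Gaussian noise and an expert prior of full support.

- **An allocation law.** For sublinear growth we find the almost sure limit of the evaluation counts away from the maximizers. With a Matérn kernel it holds for GP sample paths, and for RKHS objectives when $A_n$ dominates the information gain. Other universal kernels are covered for schedules close enough to linear (Theorem 2).
- **A sharp threshold.** For Matérn sample paths and nondecreasing weights with vanishing increments, pure exploitation has sublinear regret almost surely if and only if $A_n\to\infty$ (Theorems 1 and 2).
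- **Robustness to misspecification.** With a Matérn kernel and $A_n=n^\alpha$, $1/2<\alpha<1$, regret is sublinear on every continuous objective (Theorem 3).
- **Linear and faster growth.** For Matérn kernels and every continuous objective, we identify the limiting query distribution, up to how mass is shared among maximizers, and the exact average regret (Theorem 4).

Proposition 1 lists the acquisition functions covered. All results are asymptotic.

## 2 Background

**Notations.** The search space is $\mathcal X=[0,1]^d$. The objective $f$ is continuous, $f^*=\max f$, and $\Delta=f^*-f$. A function on $\mathcal X$ is *smooth* if it is the restriction of an element of $C_c^\infty(\mathbb R^d)$. We write $\pi[h]=\int h\,d\pi$.

### 2.1 Bayesian Optimization

At step $t$ the optimizer selects $x_t$ and observes $y_t=f(x_t)+\xi_t$. The noise is i.i.d. Gaussian, and we rescale the observations so that $\xi_t\sim\mathcal N(0,1)$. The cumulative regret is $R_n=\sum_{t\le n}\Delta(x_t)$.

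### 2.2 Gaussian Process

The kernel $k$ is continuous, with $\kappa=\max_x k(x,x)>0$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. Matérn kernels of any smoothness $\nu>0$ and the squared exponential (SE) kernel are universal.

Given $n$ observations and a prior mean $m$, the posterior mean and variance are

$$m(x)+\mathbf k_n(x)^\top(\mathbf K_n+\mathbf I)^{-1}(\mathbf y-\mathbf m),\qquad s_n^2(x)=k(x,x)-\mathbf k_n(x)^\top(\mathbf K_n+\mathbf I)^{-1}\mathbf k_n(x).\tag{1}$$

Let $\hat f_n$ be the posterior mean for $m=0$. The maximum information gain is $G_n=\max_{x_1,\dots,x_n}\frac12\log\det(\mathbf I+\mathbf K_n)$.

### 2.3 Acquisition Function

Let $\mu_t$ be the posterior mean from which $x_t$ is chosen, and let $M_t=\max\mu_t$. The acquisition function enters our analysis only through its *shortfall*

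$$e_t=M_t-\mu_t(x_t)\ge0.$$

Pure exploitation has $e_t=0$. So does Probability of Improvement (PI) with threshold $M_t$ (Li & Luo, 2026). We also treat Upper Confidence Bound (UCB), which maximizes $\mu_t+\beta_t^{1/2}s_{t-1}$, Expected Improvement (EI) and Thompson sampling (TS).

### 2.4 Expert Prior

The expert prior is a probability measure $\pi$ on $\mathcal X$ that gives positive mass to every nonempty open set. It need not have a density, and we assume nothing about its accuracy.

## 3 Related Work

$\pi$BO (Hvarfner et al., 2022) and HapBO (Giroux et al., 2026) reweight the acquisition function and show that the standard EI rate is preserved. ColaBO (Hvarfner et al., 2024) reweights the surrogate. DynaBO (Fehring et al., 2025) bounds regret under the hypothesis that queries concentrate in a small set. None of these gives a limit law for the queries. For standard GP bandits, Cai et al. (2021) and Takeno & Iwazaki (2026) give finite-time upper bounds on the regret from clearly suboptimal queries. We find its exact almost sure asymptotics under a growing mean.

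The closest results concern finitely many arms estimated separately. Grill et al. (2020) showed that AlphaZero's PUCT rule tracks a distribution proportional to $\pi/(c-f)$, which solves a problem regularized by $\mathrm{KL}(\pi\|\cdot)$. Our limits have their form, which is also that of inverse gap weighting (Abe & Long, 1999). Cowan & Katehakis (2020) obtained arbitrarily slow almost sure regret by inflating sample means, and Ryzhov (2016) found limiting sampling ratios for EI. To our knowledge, no corresponding law was known for a GP mean on a continuous domain.

Optimistic initial values are a classical way to explore (Even-Dar & Mansour, 2001), and De Ath et al. (2020) studied the choice of GP mean empirically. Kim & Sanz-Alonso (2024) make pure exploitation converge by adding random queries, which we do not use. Our exploration term is a quadrature residual of the kind used in kernel herding and sequential Bayesian quadrature (Chen et al., 2010; Huszár & Duvenaud, 2012).

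## 4 Methodology

Section 4.1 defines the mean, Section 4.2 gives the algorithm, and Section 4.3 states the results.

### 4.1 Expert-Prior-based Mean Function

For a prior with density $\pi(x)$, DynMeanBO uses

$$\gamma_t\,(A\pi(x)+B)+(1-\gamma_t)\,m_{\rm base}(x),\qquad \gamma_t=e^{-\lambda(t-N_0)}.\tag{2}$$

We use instead

$$m_t(x)=A_t\,k_\pi(x),\qquad k_\pi(x)=\int k(x,x')\,\pi(dx').\tag{3}$$

The schedule is deterministic, with $A_0=0$ and increments $a_t=A_t-A_{t-1}$. For noise variance $\sigma^2$ in the original units, the mean is $A_tk_\pi/\sigma^2$.

### 4.2 Bayesian Optimization with a Dynamically Growing Mean Function

**Algorithm 1: BO with Dynamic Mean Growth**

1. Evaluate any finite initial design, possibly empty.
2. At each later step $t$, compute (1) from the first $t-1$ observations and the prior mean (3).
3. Choose $x_t$ with the acquisition function, observe $y_t$, and return to step 2.

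By linearity,

$$\mu_t=\hat f_{t-1}+A_t\,r_{t-1},\tag{4}$$

where $r_n(x)$ is the surrogate's posterior covariance between $f(x)$ and $\pi[f]$.

For independent arms of unit variance, $r_n(x)$ equals $\pi(\{x\})$ divided by one plus the visit count. This is the PUCT bonus. For a correlated GP, $r_n(x)$ depends on the whole design, and nothing forces it to be nonnegative or decreasing in $n$. The finite-arm arguments therefore do not carry over.

### 4.3 Theoretical Analysis

Complete proofs are in Appendices A to F. We need two definitions, both relative to the schedule.

A continuous function $\psi$ is *resolved* if

$$\mathcal E_n(\psi):=\inf_{g\in\mathcal H}\big\{\|g\|^2+n\|g-\psi\|_\infty^2\big\}=o(A_n).\tag{5}$$

A sequence $(\delta_t)$ is *negligible* if $\delta_t=\delta_t'+\delta_t''$ with $\delta_t'\to0$ and $\sum_{t\le n}(\delta_t'')^2=o(A_n)$.

**Proposition 1 (Acquisition functions).** *The following hold for any sequence of continuous prior means.*

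*(a) Pure exploitation, PI with threshold $M_t$, and UCB with bounded $\beta_t$ have $e_t\to0$.*

*(b) Let $k$ be Matérn or SE. Use TS, or UCB with $\beta_t$ at most polylogarithmic in $t$, or EI with an incumbent at most $M_t$. Then for some $j$, almost surely,*
$$\sum_{t\le n}e_t^2\,\mathbf 1\{e_t>1/\log 2t\}=O(\log^j n).$$
*Hence $\sum_{t\le n}e_t^2=o(n)$, and $(e_t)$ is negligible whenever $A_n$ outgrows every power of $\log n$.*

The best posterior mean among the observed points is an admissible incumbent in (b).

**Proposition 2 (Resolved functions).** *Every smooth function is resolved in each of these cases:*

*(a) $k$ is Matérn and $A_n\to\infty$;*

*(b) $k$ is SE and $A_n=n/\log(en)$;*

*(c) $k$ is universal and $(A_n)$ is a suitable schedule with $0\le a_n\to0$. This schedule can also be chosen to resolve a given continuous $f$ and to satisfy $G_n=o(A_n)$.*

**Bounded weight.** A mean that stays bounded in the following sense does not supply enough exploration.

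**Theorem 1 (Bounded means).** *Let $k$ be Matérn and $f\sim\mathcal{GP}(0,k)$. Let the prior means be deterministic and lie in a compact subset of $\mathcal H$, and use a rule from Proposition 1(a). Then almost surely some nonempty open set is visited only finitely often. Moreover, $\liminf_n R_n/n>0$ with positive probability.*

This covers (3) with bounded $A_n$, and (2) with a smooth density and a constant baseline. It does not conflict with DynMeanBO's UCB guarantee, in which $\beta_t$ grows.

**Sublinear growth.** An unbounded weight does supply it, in an amount that can be computed exactly.

**Theorem 2 (Allocation law).** *Run Algorithm 1 with $A_n\to\infty$ and $0\le a_n\to0$. Assume that every smooth function is resolved and that the shortfall is almost surely negligible. Assume also one of the following:*

- *(B) $f\sim\mathcal{GP}(0,k)$, with continuous sample paths;*
- *(F) $f$ is a fixed resolved function and $G_n=o(A_n)$.*

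*Then almost surely $R_n=o(n)$, and*

$$\frac1{A_n}\sum_{t\le n}\psi(x_t)\longrightarrow\int\frac{\psi(x)}{f^*-f(x)}\,\pi(dx)\tag{6}$$

*for every continuous $\psi$ that vanishes on a neighborhood of the set of maximizers.*

For a Matérn kernel, case (B) and the rules of Proposition 1(a), the divergence of $A_n$ may be arbitrarily slow. Together with Theorem 1, this gives the threshold stated in the introduction.

For a Matérn kernel and $f\in\mathcal H$, case (F) holds for $A_n=n^\alpha$ with $d/(2\nu+d)<\alpha<1$, because $G_n=\tilde O(n^{d/(2\nu+d)})$ (Vakili et al., 2021).

**Misspecified objectives.** For sublinear regret alone, one schedule serves all continuous objectives.

**Theorem 3 (Every continuous objective).** *Let $k$ be Matérn and $A_n=n^\alpha$ with $1/2<\alpha<1$. Assume $\sum_{t\le n}e_t^2=o(n)$ almost surely. Then for every continuous $f$, Algorithm 1 has $R_n=o(n)$ almost surely.*

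**Linear and faster growth.** Now the mean controls a positive fraction of all evaluations. Let $\hat q_n$ be the empirical distribution of $x_1,\dots,x_n$.

**Theorem 4 (Limiting query distribution).** *Run Algorithm 1 with a Matérn kernel on any continuous $f$. Assume $\sum_{t\le n}e_t^2=o(n)$ almost surely.*

*(a) Suppose $0\le a_n\to a\in(0,\infty)$. Let $c$ be the smallest number in $[f^*,\infty)$ with $a\int d\pi/(c-f)\le1$, where $1/0=\infty$. Then almost surely*

$$(c-f)\,\hat q_n\to a\,\pi\ \text{ weakly},\qquad R_n/n\to a-(c-f^*).\tag{7}$$

*Every limit point of $\hat q_n$ equals $a\pi/(c-f)$ plus a remainder supported on the maximizers of $f$. It maximizes $q[f]-a\,\mathrm{KL}(\pi\|q)$ over probability measures $q$.*

*(b) If $A_n>0$ and $A_n/n\to\infty$, then $\hat q_n\to\pi$ weakly, almost surely.*

The limits in (6) and (7) depend on neither the kernel nor the acquisition function.

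Theorem 2 follows from a balance equation for the posterior variance of $\pi[f]$. Theorem 4 needs this balance to hold region by region. We prove that it does for every dense design (Lemma 5), using Macaev's theorem on triangular operators.

## 5 Examples

**The cost of a wrong expert.** In Theorem 2, let $U$ be a Borel set whose closure contains no maximizer and whose boundary has $\pi$-measure zero. Then
$$\sum_{t\le n}\Delta(x_t)\mathbf 1\{x_t\in U\}=(\pi(U)+o(1))\,A_n.$$
On Matérn sample paths, pure exploitation with $A_n\sim\log\log n$ thus makes $O(\log\log n)$ evaluations with gap above any fixed $\epsilon>0$, almost surely.

**A transition at a critical weight.** In Theorem 4(a), put $a_c=(\int d\pi/\Delta)^{-1}$. For $a<a_c$, a fraction $1-a/a_c$ of the evaluations concentrates at the maximizers, and $R_n\sim A_n$. For $a\ge a_c$ there is no remainder. If $\pi$ has a density bounded above and below and $\Delta(x)\asymp|x-x^*|^2$, then $a_c>0$ exactly when $d\ge3$.

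**Why the prior is smoothed.** Take an SE kernel with $k(z,z)=1$. Let $m$ be a Gaussian bump with $m(z)=1$ and width at most the lengthscale, so that $m\le k(z,\cdot)$. Use the unsmoothed mean $A_tm$, with any $A_t>0$ and no initial design. After $t-1$ queries at $z$,
$$\mu_t=A_t\big(m-k(z,\cdot)\big)+\mu_t(z)\,k(z,\cdot),\qquad \mu_t(z)=\Big(A_t+\sum_{i<t}y_i\Big)\Big/t.$$
If $f(z)>0$, all these partial sums are nonnegative with positive probability. On that event, pure exploitation never leaves $z$.

## 6 Conclusion

A growing, kernel-smoothed expert prior can supply all the exploration that BO needs, and it distributes the cost of that exploration according to $\pi$.

Several questions remain open. We prove no finite-time speedup. Theorem 2 does not give the exact regret incurred arbitrarily close to the maximizers, and Theorem 4 is proved only for Matérn kernels. Learned hyperparameters, entropy search, the knowledge gradient, and EI with the best noisy observation as incumbent are not covered.

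## A Preliminary Estimates

Constants in almost sure statements may be random. Unmarked sums run over $1,\dots,n$. Put $k_x=k(x,\cdot)$ and
$$V_nh=h+\sum_i h(x_i)k_{x_i},\qquad \langle g,h\rangle_n=\langle g,V_nh\rangle=\langle g,h\rangle+\sum_i g(x_i)h(x_i).$$
Then $\hat f_n=V_n^{-1}\sum_i y_ik_{x_i}$ and $s_n^2(x)=\langle k_x,V_n^{-1}k_x\rangle$. For a prior mean $m\in\mathcal H$, the posterior mean is $\hat f_n+V_n^{-1}m$. Minimizing the quadratic on the right gives

$$\langle h,V_n^{-1}h\rangle=\min_{u\in\mathbb R^n}\Big\{\Big\|h-\sum_i u_ik_{x_i}\Big\|^2+|u|^2\Big\}.\tag{8}$$

Since $r_n=V_n^{-1}k_\pi$, we have

$$\langle r_n,h\rangle_n=\pi[h]\quad(h\in\mathcal H),\qquad W_n:=\pi[r_n]=\|r_n\|_n^2.\tag{9}$$

Define
$$v_t=s_{t-1}^2(x_t),\quad \omega_t=\frac1{1+v_t},\quad b_t=A_tr_{t-1},\quad \bar b_n=A_nr_n,$$
$$z_t=b_t(x_t),\quad Z_n=\sum_t z_t^2,\quad p_t=\hat f_{t-1}(x_t)-f(x_t).$$
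Note that $\omega_t\ge1/(1+\kappa)$. By (4),

$$M_t=f(x_t)+z_t+e_t+p_t.\tag{10}$$

The Sherman–Morrison formula gives $W_{t-1}-W_t=\omega_tr_{t-1}(x_t)^2$. Summation by parts then yields the balance

$$A_n^2W_n+\sum_t\omega_tz_t^2=\sum_t(A_t^2-A_{t-1}^2)W_{t-1}\le2\sum_t a_t\,\pi[b_t].\tag{11}$$

Integrating $\mu_t\le M_t$ against $\pi$ gives

$$0\le A_tW_{t-1}=\pi[b_t]\le z_t+e_t+\hat f_{t-1}(x_t)-\pi[\hat f_{t-1}].\tag{12}$$

**Lemma 1.** *(a) For $0<\eta\le1$, the number of $t$ with $v_t>\eta$ is at most a constant $J(\eta)$ that does not depend on the queries. Hence $v_t\to0$ and $G_n=o(n)$. For Matérn and SE kernels, $J(\eta)$ is polynomial in $1/\eta$.*

*(b) If the queries are dense in $\mathcal X$, then $V_n^{-1/2}\to0$ strongly.*

*Proof.* Suppose $j$ of the first $n$ queries satisfy $\|k_{x_i}-k_x\|^2\le\eta/2$. Giving them equal weights in (8) shows that $s_n^2(x)\le\eta/2+1/j$.

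For (a), partition $\mathcal X$ into finitely many cells on which $\|k_x-k_{x'}\|^2\le\eta/2$. Each cell contains at most $2/\eta+1$ queries with $v_t>\eta$. For Matérn and SE kernels the map $x\mapsto k_x$ is Hölder, so polynomially many cells suffice. The claim about $G_n$ follows from $\log\det(\mathbf I+\mathbf K_n)=\sum_t\log(1+v_t)$.

For (b), the same bound gives $\|V_n^{-1/2}k_x\|=s_n(x)\to0$. The $k_x$ span a dense subspace, and $\|V_n^{-1/2}\|\le1$. ∎

**Lemma 2.** *(a) In case (B), almost surely $\hat f_n$ converges uniformly. Its limit is $f$ on the event that the queries are dense.*

*(b) Let $f$ be fixed and continuous, and let $g_n$ attain $\mathcal E_n(f)$ to within $1$. Then almost surely*

$$\|\hat f_n-g_n\|_n^2+\sum_t p_t^2=O\big(\mathcal E_n(f)+G_n\big).\tag{13}$$

*Proof.* (a) We argue as Bect et al. (2019) do. The function $\hat f_n$ is the conditional expectation of the integrable $C(\mathcal X)$-valued variable $f$ given the history. By martingale convergence, it converges uniformly to the conditional expectation given the entire history. The corresponding conditional variance of $f(x)$ is $\lim_n s_n^2(x)$, which is zero when the queries are dense.

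(b) Sherman–Morrison gives the ridge regression identity (Zhdanov & Kalnishkan, 2013)
$$\|\hat f_t-g\|_t^2-\|\hat f_{t-1}-g\|_{t-1}^2=(y_t-g(x_t))^2-\omega_t(y_t-\hat f_{t-1}(x_t))^2.$$
Sum it with $g=g_n$, writing $h_t=g_n(x_t)-f(x_t)$:
$$\|\hat f_n-g_n\|_n^2+\sum_t\omega_tp_t^2=\|g_n\|^2+\sum_t\big[h_t^2+(1-\omega_t)\xi_t^2+2\omega_tp_t\xi_t-2h_t\xi_t\big].$$

For predictable $u_t$, the process $\exp\sum(u_t\xi_t-u_t^2/2)$ is a nonnegative supermartingale. So is $\exp\sum(u_t\xi_t^2/4-u_t/2)$ when $0\le u_t\le1$. Both are therefore bounded almost surely, which gives
$$2\sum\omega_tp_t\xi_t\le\tfrac12\sum\omega_tp_t^2+O(1),\qquad \sum(1-\omega_t)\xi_t^2\le2\sum(1-\omega_t)+O(1)\le4G_n+O(1).$$
By Markov's inequality, $-2\sum h_t\xi_t\le\sum h_t^2+4\log n$ with probability at least $1-n^{-2}$. Borel–Cantelli and $G_n\ge\frac12\log(1+n\kappa)$ complete the proof. ∎

By (9) and Cauchy–Schwarz, we also have

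$$|\pi[\hat f_n-f]|\le\sqrt{W_n}\,\|\hat f_n-g_n\|_n+\|g_n-f\|_\infty.\tag{14}$$

**Lemma 3.** *Make the assumptions of Theorem 2, but require only that $a_n\ge0$ be bounded. Almost surely the following hold.*

*(i) $A_{n+1}W_n=O(1)$ and $Z_n=O(A_n)$.*

*(ii) The queries are dense, and every resolved $\psi$ satisfies*

$$\sum_i\bar b_n(x_i)\psi(x_i)=A_n\pi[\psi]+o(A_n).\tag{15}$$

*(iii) The sequence $\delta_t:=e_t+p_t$ is negligible, and $\pi[\hat f_n]\to\pi[f]$.*

*(iv) $\liminf_t M_t\ge f^*$.*

*Proof.* (i) In case (B), $\sup_n\|\hat f_n\|_\infty<\infty$ by Lemma 2. In case (F), equations (13) and (14) give $\sum p_t^2=o(A_n)$ and
$$|\pi[\hat f_{t-1}-f]|=o(1)\,(1+\pi[b_t]).$$
In either case, (12) gives $\pi[b_t]\le C(1+|z_t|+|u_t|)$ for a sequence with $\sum u_t^2=o(A_n)$.

Insert this in (11). Since $\sum a_t^2=O(A_n)$, Cauchy–Schwarz gives
$$A_n^2W_n+Z_n/(1+\kappa)\le C'\big(A_n+\sqrt{A_nZ_n}\big).$$
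This proves (i), because $A_{n+1}/A_n\to1$.

(ii) Choose $\psi_n\in\mathcal H$ with $\|\psi_n\|^2+n\|\psi_n-\psi\|_\infty^2=o(A_n)$. By (9),
$$\sum_i\bar b_n(x_i)\psi_n(x_i)=A_n\pi[\psi_n]-\langle\bar b_n,\psi_n\rangle.$$
By (i), $\|\bar b_n\|_n^2=O(A_n)$. Cauchy–Schwarz shows that the last term is $o(A_n)$, and so is the error from replacing $\psi_n$ by $\psi$ in the sum. Also $\pi[\psi_n]\to\pi[\psi]$, since $A_n=O(n)$. This proves (15).

Apply (15) to a nonzero smooth $\psi\ge0$ supported in a given open set. Since $\pi[\psi]>0$, that set is visited.

(iii) In case (B), density and Lemma 2 give $\hat f_n\to f$ uniformly. In case (F), use (13), (14) and (i).

(iv) Fix $\epsilon>0$. We have
$$\sum_i\big(|\hat f_n-f|(x_i)-\epsilon\big)_+=o(A_n).$$
In case (B) this follows from uniform convergence. In case (F) it follows from (13) and $(|u|-\epsilon)_+\le u^2/\epsilon$.

Take a nonzero smooth $\psi$ with $0\le\psi\le1$, supported in $\{\Delta<\epsilon\}$. Since $\mu_{n+1}=\hat f_n+(A_{n+1}/A_n)\bar b_n$, equation (15) gives
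$$\sum_i\psi(x_i)\,(\mu_{n+1}-f+\epsilon)(x_i)\ge A_n\pi[\psi]-o(A_n).$$
For large $n$ some term on the left is positive. Hence $M_{n+1}>f^*-2\epsilon$. ∎

In case (F), this proof uses the estimates $\hat f_n$ only through the fact that the left side of (13) is $o(A_n)$.

## B Proof of Theorem 1

*Proof.* Suppose the queries are dense. By Lemma 1(b), $V_n^{-1}\to0$ uniformly on compact subsets of $\mathcal H$. With Lemma 2(a), this gives $\mu_t\to f$ uniformly. Since $e_t\to0$, it follows that $\Delta(x_t)\to0$. But $f$ is almost surely nonconstant, and a dense sequence visits every nonempty open subset of $\mathcal X$ infinitely often. So the queries are almost surely not dense.

By countability, there are a ball $U$ in the interior of $\mathcal X$ and an integer $n_0$ such that
$$E=\{x_t\notin U\text{ for all }t>n_0\}$$
has positive probability. Write $P_f$ for the law of the run on a fixed $f$. For some $L>0$, the set
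$$\mathcal G=\{f:\ P_f(E)>0,\ \|f\|_\infty\le L\}$$
has positive GP measure.

Let $\psi$ be smooth and supported in $U$, with maximum $3L$. Then $\psi\in\mathcal H$, so $\mathcal G+\psi$ has positive GP measure by the Cameron–Martin theorem.

On $E$, the likelihood ratio of $P_{f+\psi}$ to $P_f$ involves only the first $n_0$ observations and is strictly positive. Thus $P_{f+\psi}(E)>0$ for every $f\in\mathcal G$. On that event, each step after $n_0$ has regret at least $L$ for the objective $f+\psi$. ∎

## C Proof of Theorem 2

Call a continuous weight $w>0$ *balanced* if

$$\sum_i w(x_i)\bar b_n(x_i)^2+\sum_t w(x_t)z_t^2\le2\sum_t a_t\,\pi[wb_t]+o(A_n).\tag{16}$$

Suppose $w$ is balanced and $wg$ is resolved. Expand the square below and apply (15) to the cross term. This gives

$$\sum_i w(x_i)(\bar b_n-g)^2(x_i)\le\sum_t\Big[w(x_t)\big(g(x_t)^2-z_t^2\big)+2a_t\,\pi[w(b_t-g)]\Big]+o(A_n).\tag{17}$$

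*Proof of Theorem 2.* We work on the event of Lemma 3. The weight $w=1$ is balanced by (11), because $\sum_i\bar b_n(x_i)^2\le A_n^2W_n$, $\omega_t\to1$ and $Z_n=O(A_n)$.

Split $\delta_t=\delta_t'+\delta_t''$ as in the definition of negligibility, and put $u_t=|z_t|+|\delta_t''|$. Then
$$\sum u_t^2=Z_n+o(A_n)=O(A_n).$$
By (10) and Lemma 3(iv),
$$\Delta(x_t)\le u_t+o(1),\qquad M_t-f^*\le u_t+o(1).$$

*Sublinear regret.* For $\tau>0$, let $N_n(\tau)$ count the steps $t\le n$ with $\Delta(x_t)\ge\tau$. The first inequality gives $N_n(\tau)=O(A_n)=o(n)$. Hence $R_n\le\tau n+o(n)$ for every $\tau>0$.

*The bonus approaches the gap.* Fix $\epsilon>0$. Extend $\Delta$ continuously to $\mathbb R^d$ and mollify $(\Delta-2\epsilon)_+$. This gives a smooth $g$ with
$$(\Delta-3\epsilon)_+\le g\le(\Delta-\epsilon)_+.$$
For large $t$ we have $0\le g(x_t)\le u_t$. Therefore
$$\sum_t\big(g(x_t)^2-z_t^2\big)\le o(A_n).$$
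Moreover,
$$\pi[b_t-g]\le M_t-\pi[\hat f_{t-1}]-\pi[\Delta]+3\epsilon\le u_t+3\epsilon+o(1).$$
Since $a_t\to0$, we have $\sum a_t^2=o(A_n)$, and so $\sum a_tu_t=o(A_n)$. Now (17) with $w=1$ gives
$$D_n:=\sum_i(\bar b_n-g)^2(x_i)\le6\epsilon A_n+o(A_n).$$

*The limit.* Let $\psi$ be smooth and vanish on $\{\Delta<\tau\}$. Then
$$\Big|\sum_i(\Delta-\bar b_n)(x_i)\,\psi(x_i)\Big|\le\|\psi\|_\infty\Big(3\epsilon N_n(\tau)+\sqrt{N_n(\tau)D_n}\Big).$$
The bound $N_n(\tau)=O(A_n)$ does not depend on $\epsilon$. Divide by $A_n$, let $n\to\infty$, and then let $\epsilon\to0$. With (15), this yields
$$A_n^{-1}\sum_i\Delta(x_i)\psi(x_i)\to\pi[\psi].$$

A continuous function vanishing on $\{\Delta<2\tau\}$ is a uniform limit of smooth functions vanishing on $\{\Delta<\tau\}$. Since $N_n(\tau)=O(A_n)$, the limit extends to such functions. By compactness, every neighborhood of the maximizers contains some set $\{\Delta<2\tau\}$. Replacing $\psi$ by $\psi/\Delta$ gives (6). ∎

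## D Proof of Theorem 3

*Proof.* The kernel is universal, so $\mathcal E_n(f)=o(n)$. By Lemma 1, $G_n=o(n)$. Thus (13) gives $\sum p_t^2=o(n)$ and $\|\hat f_n\|=o(\sqrt n)$. By (14),
$$|\pi[\hat f_{t-1}-f]|\le\sqrt{W_{t-1}\,o(t)}+o(1)\le\tfrac12\pi[b_t]+o(t/A_t)+o(1).$$
Equation (12) then gives
$$\pi[b_t]\le C(1+|z_t|+e_t+|p_t|)+o(t/A_t).$$
Here $a_t\to0$ and $a_t\,t/A_t$ is bounded. Inserting the bound in (11) yields
$$A_n^2W_n+Z_n/(1+\kappa)\le o(n)+o(\sqrt n)\sqrt{Z_n}.$$
Hence $Z_n=o(n)$ and $A_n^2W_n=o(n)$. In particular, $\|\mu_{n+1}\|=o(\sqrt n)$.

Fix $\epsilon>0$ and a nonzero smooth $\psi\ge0$ supported in $\{\Delta<\epsilon\}$. Then $\psi\in\mathcal H$. Pair $V_n\mu_{n+1}=A_{n+1}k_\pi+\sum_i y_ik_{x_i}$ with $\psi$:
$$\sum_i(\mu_{n+1}-f)(x_i)\,\psi(x_i)=A_{n+1}\pi[\psi]+\sum_i\xi_i\psi(x_i)-\langle\mu_{n+1},\psi\rangle.$$
The noise sum is $o(n^\alpha)$ by the martingale strong law, since $\alpha>1/2$. So the right side is eventually positive, and then $M_{n+1}>f^*-\epsilon$.

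Finally, (10) gives $\Delta(x_t)\le\epsilon+|z_t|+e_t+|p_t|$ for large $t$. By Cauchy–Schwarz, $R_n\le\epsilon n+o(n)$. ∎

## E Proof of Theorem 4

Throughout this appendix $k$ is Matérn. A compact operator belongs to the Schatten class $\mathcal S_p$ if its singular values are $p$-summable. We use the following classical result (Gohberg & Krein, 1970, Chapter III).

**Macaev's theorem.** *Let $1<p<\infty$, and fix an orthonormal basis indexed by $\mathbb N$. The strictly upper triangular part of the matrix of an operator in $\mathcal S_p$ is again the matrix of an operator in $\mathcal S_p$.*

**Lemma 4.** *Multiplication by a smooth $w$ is bounded on $\mathcal H$. Its adjoint $S$ satisfies $Sk_x=w(x)k_x$ and $S-S^*\in\mathcal S_p$ for $p>d+2$.*

*Proof.* First work on $\mathbb R^d$, with $w\in C_c^\infty$. Put $s=\nu+d/2$. Up to a constant factor, the RKHS norm of $h$ is $\|\rho\,\mathcal Fh\|_{L^2}$, where $\mathcal F$ is the Fourier transform and $\rho(\zeta)=(\lambda^2+|\zeta|^2)^{s/2}$ for some $\lambda>0$.

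In the coordinates $\rho\,\mathcal Fh$, multiplication by $w$ has an integral kernel proportional to
$$\mathcal Fw(\zeta-\zeta')\,\rho(\zeta)/\rho(\zeta').$$
The ratio is at most $C(1+|\zeta-\zeta'|)^s$, and $\mathcal Fw$ decays faster than any power. So the operator is bounded by Schur's test. The reproducing property gives $Sk_x=w(x)k_x$.

The kernel of $S^*-S$ is proportional to
$$\mathcal Fw(\zeta-\zeta')\left(\frac{\rho(\zeta)}{\rho(\zeta')}-\frac{\rho(\zeta')}{\rho(\zeta)}\right).$$
The bracket is at most $C(1+|\zeta-\zeta'|)^{s+1}/(1+|\zeta|)$ in absolute value. When $|\zeta-\zeta'|\le(1+|\zeta|)/2$, this follows from $|\nabla\log\rho(\zeta)|\le C/(1+|\zeta|)$. Otherwise it follows from the bound on the ratio.

For $L\ge1$, the part of this kernel with $|\zeta|>L$ therefore has operator norm $O(1/L)$. The part with $|\zeta|\le L$ has Hilbert–Schmidt norm $O(L^{d/2})$. So the $j$-th singular value is $O(1/L+L^{d/2}j^{-1/2})$. Taking $L=j^{1/(d+2)}$ makes it $O(j^{-1/(d+2)})$.

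Finally, identify $\mathcal H$ with the closed span of $\{k_x:x\in\mathcal X\}$. This subspace is invariant under $S$. On it, the adjoint of $S$ is multiplication by $w|_{\mathcal X}$, and $S-S^*$ is the compression of the operator just treated. ∎

**Lemma 5 (Local balance).** *Let $(x_t)$ be any dense sequence in $\mathcal X$, and let $w>0$ be smooth. Put $Y_n=\sum_{t>n}\omega_t\,w(x_t)\,r_{t-1}(x_t)^2$. Then*

$$\pi[wr_n]=Y_n+o(W_n),\tag{18}$$

$$\sum_{i\le n}w(x_i)\,r_n(x_i)^2\le\pi[wr_n]+o(W_n).\tag{19}$$

*Proof.* Let $(\mathbf e_t)$ be the standard basis of $\ell^2$. In $\mathcal H\oplus\ell^2$, consider the vectors $\mathbf u_t=(k_{x_t},\mathbf e_t)$. Let $Q_n$ be the orthogonal projection onto the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_n$. By (8) and polarization,

$$\langle Q_n(g,0),Q_n(h,0)\rangle=\langle g,V_n^{-1}h\rangle\qquad(g,h\in\mathcal H).\tag{20}$$

By Lemma 1(b), the closed span of the $\mathbf u_t$ contains $\mathcal H\oplus0$, and hence the whole space. Gram–Schmidt thus turns $(\mathbf u_t)$ into an orthonormal basis.

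Put $\mathbf h=(k_\pi,0)$. By (20), $\|Q_n\mathbf h\|^2=W_n$. So the squared $t$-th coordinate of $\mathbf h$ in this basis is $W_{t-1}-W_t=\omega_tr_{t-1}(x_t)^2$.

Let $T=S\oplus\operatorname{diag}(w(x_t))$, with $S$ from Lemma 4. Then $T\mathbf u_t=w(x_t)\mathbf u_t$. In the Gram–Schmidt basis, therefore, $T=D+N$, where $D$ is diagonal with entries $w(x_t)$ and $N$ is strictly upper triangular.

Since $T^*$ is lower triangular, $N$ is also the strictly upper triangular part of
$$T-T^*=(S-S^*)\oplus0.$$
By Lemma 4 and Macaev's theorem, $N$ is compact. Hence $\|NQ_n\|\to0$.

Triangularity also gives $Q_nT=Q_nTQ_n$. Using (20),
$$\pi[wr_n]=\langle Sk_\pi,V_n^{-1}k_\pi\rangle=\langle Q_nT\mathbf h,Q_n\mathbf h\rangle=\langle DQ_n\mathbf h,Q_n\mathbf h\rangle+\langle NQ_n\mathbf h,Q_n\mathbf h\rangle.$$
The first term is $Y_n$ and the second is $o(W_n)$. This proves (18).

For (19), equation (9) gives
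$$\pi[wr_n]=\sum_i w(x_i)r_n(x_i)^2+\langle r_n,wr_n\rangle.$$
Let $S_1$ be the operator of Lemma 4 for the smooth function $\sqrt w$. Then
$$\langle r_n,wr_n\rangle=\langle S_1r_n,S_1^*r_n\rangle\ge-\|(S_1-S_1^*)r_n\|\,\|S_1\|\,\|r_n\|.$$
Here $\|r_n\|\le\sqrt{W_n}$ and
$$\|(S_1-S_1^*)r_n\|\le\|(S_1-S_1^*)V_n^{-1/2}\|\sqrt{W_n}.$$
This operator norm tends to zero, by compactness and Lemma 1(b). That proves (19). ∎

*Proof of Theorem 4(a).* Here $A_n\sim an$. So every continuous function is resolved, $G_n=o(A_n)$, and case (F) of Lemma 3 applies.

*Every smooth $w>0$ is balanced.* Summation by parts, as in (11), gives
$$A_n^2Y_n+\sum_t\omega_tw(x_t)z_t^2\le2\sum_t a_tA_tY_{t-1}.$$
By Lemma 5 and Lemma 3(i),
$$\sum_i w(x_i)\bar b_n(x_i)^2\le A_n^2Y_n+o(A_n),\qquad A_tY_{t-1}=\pi[wb_t]+o(1).$$
Since $\omega_t\to1$ and $Z_n=O(A_n)$, inequality (16) follows.

We also have $\pi[w\hat f_n]\to\pi[wf]$. Indeed, by (9), (13) and Lemma 4,
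$$|\pi[w(\hat f_n-g_n)]|\le C_w\sqrt{W_n}\,\|\hat f_n-g_n\|_n\to0.$$

*Choice of weight.* The number $c$ exists by monotone convergence. If $c>f^*$, then $a\int d\pi/(c-f)=1$ by continuity.

Put $g=c-f\ge0$. Fix $\eta\in(0,1)$ and a smooth $\tilde g$ with $g+\eta/2\le\tilde g\le g+\eta$. Set
$$w=1/\tilde g,\qquad \theta=a\,\pi[w]\le1.$$
We claim that
$$(1-\theta)(c-f^*)\le\eta.$$
This is trivial if $c=f^*$. Otherwise $1-\theta=a\,\pi[(\tilde g-g)/(g\tilde g)]\le\eta/(c-f^*)$.

*The bonus approaches $c-f$.* Let $\ell_t=M_t-c$. By (10), $z_t=g(x_t)+\ell_t-\delta_t$. Since $\sum\delta_t^2=o(n)$ and $Z_n=O(n)$, we have $\sum\ell_t^2=O(n)$. Integrating $\mu_t\le M_t$ against $w\pi$ gives
$$\pi[w(b_t-g)]\le\ell_t\,\pi[w]+o(1).$$
Using $a_t\to a$, inequality (17) becomes
$$\sum_i w(x_i)(\bar b_n-g)^2(x_i)\le\sum_t\Big[2\theta\ell_t-w(x_t)\big(2g(x_t)\ell_t+\ell_t^2\big)\Big]+o(n).$$

Because $w\tilde g=1$, the summand on the right equals
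$$w(x_t)\big(2(\tilde g-g)(x_t)\,\ell_t-\ell_t^2\big)-2(1-\theta)\ell_t.$$
Its first term is at most $w(x_t)\eta^2\le2\eta$. Lemma 3(iv) gives $-\ell_t\le c-f^*+o(1)$, so its second term is at most $2\eta+o(1)$.

Since $w\ge1/(\|g\|_\infty+1)$ and $\eta$ is arbitrary,
$$\sum_i(\bar b_n-g)^2(x_i)=o(n).$$

*The limit.* Combining this with (15) gives $\hat q_n[g\psi]\to a\,\pi[\psi]$ for every continuous $\psi$. This is the first part of (7), and $\psi=1$ gives the second. Every limit point $q$ satisfies $g\,q=a\pi$, so it has the stated form.

For the variational statement, let a probability measure $q'$ have absolutely continuous part $h\pi$ with respect to $\pi$. Then
$$q'[f]-a\,\mathrm{KL}(\pi\|q')\le c+\int(a\log h-gh)\,d\pi,$$
with equality if the singular part of $q'$ is supported on $\{g=0\}$. The integrand is largest at $h=a/g$. So $q$ is a maximizer. ∎

*Proof of Theorem 4(b).* Put $\theta_t=t/A_t\to0$. Then
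$$\theta_t\mu_t=\theta_t\hat f_{t-1}+t\,r_{t-1},$$
and $x_t$ has shortfall $\theta_te_t$ for this function. By (13),
$$\|\theta_{n+1}\hat f_n\|_n^2+\sum_t\theta_t^2\,\hat f_{t-1}(x_t)^2=o(n).$$

This is the bound required of (13) for the objective $0$, the estimates $\theta_{n+1}\hat f_n$, the approximants $g_n=0$ and the schedule $t$. Lemma 3 and part (a) use no other property of the estimates. They therefore apply with $f=0$ and $a=1$. In that case $c=1$, and (7) says that $\hat q_n\to\pi$. ∎

## F Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The finite initial design affects none of the claims. For UCB, $e_t\le\sqrt{\beta_tv_t}$, so (a) follows from Lemma 1.

For (b), suppose first that $e_t\le L_t\sqrt{v_t}$ with $L_t$ polylogarithmic. If $t\le n$ and $e_t>1/\log2t$, then $1/v_t$ is at most polylogarithmic in $n$. By Lemma 1 there are polylogarithmically many such $t$, and each contributes at most $\kappa L_t^2$. This settles UCB.

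For EI we adapt an argument of Wang & de Freitas (2014). Let $x^+$ maximize $\mu_t$, put $s=\sqrt{v_t}$ and $s^+=s_{t-1}(x^+)$, and let $D\ge0$ be $M_t$ minus the incumbent. Since $\|V_{t-1}\|\le1+t\kappa$, every posterior variance is at least $\kappa/(1+t\kappa)$. Let $Z$ be standard normal, with density $\varphi$. Because $x_t$ maximizes EI,
$$\mathbb E(D-e_t+sZ)_+\ge\mathbb E(D+s^+Z)_+\ge\max\{D,\ s^+\varphi(0)\}.$$

- If $D\ge e_t/2$, the left side is at most $D-e_t/2+s\varphi(0)$. So $e_t\le s$.
- If $D<e_t/2$, the left side is at most $s\,\varphi(e_t/(2s))$. So $e_t\le2s\sqrt{\log(1+t\kappa)}$.

In both cases the preceding count applies.

For TS we use the anti-concentration idea of Agrawal & Goyal (2013). The sampled function is $\mu_t+F_t$, where $F_t$ is centered Gaussian with the posterior covariance. Its increments have variance at most $\|k_x-k_{x'}\|^2$, and $x\mapsto k_x$ is Hölder.

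Apply a union bound on a grid of mesh $(2t)^{-C}$, and Dudley's entropy bound with Gaussian concentration within each cell. The lower bound on the posterior variance absorbs the discretization error. With conditional probability at least $1-1/(20t^2)$, we obtain
$$|F_t(x)|\le L_t\,s_{t-1}(x)\ \text{ for all }x,\qquad L_t=C'\sqrt{\log2t}.$$
Almost surely this holds for all large $t$, and it implies $e_t\le L_t(s+s^+)$.

If in addition $F_t(x^+)\ge s^+$, then $s\ge s^+/L_t$. The two events occur together with conditional probability at least $1/10$.

Put $\eta_n=1/(2L_n\log2n)$. By Lemma 1, the expected number of steps $t\le n$ with $s^+>\eta_n$ is at most $10\,J(\eta_n^2/L_n^2)$, which is polylogarithmic. Markov's inequality and Borel–Cantelli along $n=2^j$ give an almost sure polylogarithmic bound. For large $t\le n$, the event $e_t>1/\log2t$ requires $s>\eta_n$ or $s^+>\eta_n$, and each such step contributes at most $4\kappa L_n^2$. ∎

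*Proof of Proposition 2.* (a) Smooth functions belong to the Matérn RKHS, so $\mathcal E_n(\psi)\le\|\psi\|^2$.

(b) Let $k_0=k(0,\cdot)$. The function $\psi/k_0$ is smooth. By Jackson's theorem, some polynomial $P_j$ of degree at most $j$ approximates it on $\mathcal X$ to within $O(j^{-2})$. These polynomials are uniformly bounded on the cube, so the absolute values of the coefficients of $P_j$ sum to at most $C^j$.

For lengthscale $\ell$, the functions $x^\beta k_0(x)/(\ell^{|\beta|}\sqrt{\kappa\,\beta!})$ are orthonormal in the SE space on $\mathbb R^d$ (Steinwart et al., 2006). Hence $\|P_jk_0\|\le C^j\sqrt{j!}$ for a larger $C$. Taking $j=\lceil\sqrt{\log n}\rceil$ gives
$$\mathcal E_n(\psi)\le n^{o(1)}+O(n/\log^2n)=o(A_n).$$

(c) Let $\mathcal K$ consist of $f$ and all 1-Lipschitz functions bounded by $1$. This set is compact in $C(\mathcal X)$. By universality and Lemma 1,
$$D_n:=G_n+\sup_{\psi\in\mathcal K}\mathcal E_n(\psi)=o(n).$$
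Set $a_n=\sup_{j\ge n}\sqrt{D_j/j}$. This sequence decreases to zero, and $A_n\ge na_n\ge\sqrt{nD_n}$. So $D_n=o(A_n)$. Every smooth function is a multiple of an element of $\mathcal K$, and $\mathcal E_n$ is homogeneous of degree two. ∎
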